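# Local Clustering via Subspace Pursuit: A Sharp Spectral Threshold for γ ≤ 0.4

Claude

*Autonomous unpublished manuscript*

## Abstract

The local clustering method CS-LCE of Shen, Lai and Li removes a set $T$ of columns from the graph Laplacian $L$ and then runs Subspace Pursuit. Its published guarantees rest on hypotheses that cannot hold together. In this paper, we find the condition that replaces them. We assume that $T$ lies in the target cluster, that this is a smallest cluster and has known size $n_1$, and that the nonzero singular values of the within-cluster Laplacian $L^{in}$ are bounded above and below. Let $\kappa$ be the condition number of the target cluster. For sparsity parameter $\gamma\le0.4$, we determine the worst-case threshold for $(\kappa^2-1)/(\kappa^2+1)$, which equals $\sqrt{2\gamma}$ when $|T|=\gamma n_1$. Below it, the relative error is $O(\|L-L^{in}\|_2^2)$. Above it, there are weighted graphs with arbitrarily small $\|L-L^{in}\|_2$ on which the method misses a constant fraction of the cluster after any number of iterations. Such graphs exist for every $\gamma<1/2$, but not for $\gamma=1/2$.

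## 1 Introduction

Local clustering asks for the one cluster of a graph that contains a few given vertices. The indicator vector of a good cluster is sparse and lies nearly in the kernel of the graph Laplacian, so tools from compressive sensing can be used to look for it.

Lai and Mckenzie [2020] used Subspace Pursuit [Dai and Milenkovic, 2009] in this way to improve an initial cut. Their guarantee needs a cut with relative error at most $0.13$, and nearly regular clusters whose nonzero Laplacian eigenvalues tend to one. Lai and Shen [2022] gave a least squares method for an initial cut that contains the target cluster. Shen, Lai and Li [2023] then proposed CS-LCE, which searches the entire graph. They state its correctness under a restricted isometry hypothesis and the bound $\|L-L^{in}\|_2=o(n^{-1/2})$. More recently, Shen and Kang [2025] relaxed the latter bound to $o(1)$, under another restricted isometry hypothesis. However, no sequence of graphs satisfies the hypotheses of either result (Lemma 1).

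In this paper, we show how far a valid guarantee for CS-LCE can go. For every $\gamma<1/2$, we construct weighted graphs with two equal clusters, a constant spectral gap and arbitrarily weak inter-connections on which the algorithm fails. It correctly chooses $T$ inside the target cluster, but Subspace Pursuit moves to the other cluster and stays there (Theorem 2). For $\gamma\le0.4$, which includes the value $0.4$ analyzed by Shen, Lai and Li, these graphs are asymptotically extremal. Under the assumptions in the abstract, any smaller condition number gives correctness whenever $\|L-L^{in}\|_2=o(1)$, and exact recovery whenever $\|L-L^{in}\|_2=o(n_1^{-1/2})$ (Theorem 1). At $\gamma=1/2$ every fixed condition number suffices. For $0.4<\gamma<0.5$ our two bounds do not match.

The threshold has the form of the Chebyshev bound for two vertex sets at distance three [van Dam and Haemers, 1995]; see also [Chung et al., 1994]. That bound does not apply directly, because the iterates of Subspace Pursuit are not polynomials in a matrix applied to $\mathbf 1_T$, and their supports can shrink. We argue instead from Wielandt's inequality [Horn and Johnson, 2013]. Our construction uses the classical fact that the square root of a Laplacian is again a Laplacian. Both facts are proved where they are used.

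## 2 Preliminaries

### 2.1 Graph Notations and Concepts

Let $G$ be an undirected graph with non-negative weights on a set $V$ of $n$ vertices, partitioned into clusters $C_1,\dots,C_k$ of sizes $n_1\le\dots\le n_k$. The target is $C_1$. We write $L=I-D^{-1}A$ for the random walk Laplacian, and $L^{in}$ for that of the graph with all inter-cluster edges deleted. We put
$$\eta=\|L-L^{in}\|_2,\qquad Q=(L^{in})^\top L^{in}.$$
For vectors we use $\langle a,b\rangle=n_1^{-1}\sum_ia_ib_i$ and its norm $\|\cdot\|$, so that $\|\mathbf 1_{C_1}\|=1$. This scaling does not affect operator norms.

**Definition 1.** The graph $G$ is *$\sigma$-clustered* if every cluster is connected and the nonzero singular values of $L^{in}$ lie in $[\sigma,1/\sigma]$. Let $\sigma_-$ and $\sigma_+$ be the extreme nonzero singular values of the block of $L^{in}$ on $C_1$, and let $\kappa=\sigma_+/\sigma_-$. The *spread* of $G$ is
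$$\Delta(G)=\frac{\kappa^2-1}{\kappa^2+1}.$$

The cluster indicators span the kernel of $L^{in}$. Hence, if $x$ vanishes on at least a fraction $\beta$ of every cluster, the Cauchy–Schwarz inequality gives
$$\|L^{in}x\|^2\ge\sigma^2\beta\|x\|^2.\tag{1}$$

### 2.2 Compressive Sensing

The restricted isometry constant $\delta_r(L)$ is the least $\delta$ such that $\big|\|Lx\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $x$ with at most $r$ nonzero entries. Theorem 2 of [Shen et al., 2023] assumes $\eta=o(n^{-1/2})$ and $\delta_{1.8n_1}(L)=o(1)$. Assumption 1 of [Shen and Kang, 2025] requires $\eta=o(1)$ and $\delta_n(L)^{\log n}=o(1)$.

**Lemma 1.** *We have $\delta_r(L)\ge1-\eta^2$ for $r\ge n_1$, and $\delta_n(L)\ge1$.*

*Proof.* Use $\|L\mathbf 1_{C_1}\|\le\eta$ and $L\mathbf 1_V=0$. ∎

### 2.3 Problem Statement

Fix rational parameters $\gamma\in(0,1/2]$ and $\epsilon\in[0,1)$, and give the algorithm the true size $n_1$. Put
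$$\tau=(1+\epsilon)\gamma,\qquad\zeta=(1-\epsilon)\gamma,\qquad s=(1-\gamma)n_1.$$
To avoid rounding, we take $\epsilon n_1$, $\tau n_1$ and $s$ to be integers. We ask for which $\Delta$ the algorithm is asymptotically correct on all $\sigma$-clustered graphs with $\Delta(G)\le\Delta$ and $\eta=o(1)$, for every fixed $\sigma$. As in [Shen et al., 2023], the guarantee is conditional on $T\subset C_1$. The answer is expressed through
$$q(a,b)=\sqrt{\frac{ab}{(1-a)(1-b)}},\qquad\Delta^*=\sqrt{\frac{2q(\tau,\zeta)}{1+q(\tau,\zeta)}}.$$
Note that $\Delta^*\le\sqrt{2\gamma}$, with equality if $\epsilon=0$ or $\gamma=1/2$.

## 3 Local Clustering via Subspace Pursuit

### 3.1 Main Algorithm

CS-LCE seeks an $s$-sparse $x$ with $L_{V\setminus T}x\approx L\mathbf 1_{V\setminus T}$. In terms of $u=\mathbf 1_T+x$, the residual is $Lu$. For $S\subset V\setminus T$, let $u[S]$ minimize $\|Lu\|$ subject to $u=1$ on $T$ and $u=0$ outside $T\cup S$.

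**Algorithm 1 (CS-LCE).** The inputs are seeds $\Gamma\subset C_1$, a depth $t$, a cutoff $R\in[0.1,0.9]$ and a number of rounds $J$.

1. Let $\Omega$ index the $(1+\epsilon)n_1$ largest entries of $(AD^{-1})^tD\mathbf 1_\Gamma$.
2. Let $T\subset\Omega$ index the $\tau n_1$ smallest entries of $|L_\Omega^\top|\cdot|L\mathbf 1_\Omega|$, where absolute values are taken entrywise.
3. Set $S_0=\hat S_0=\emptyset$ and $u_0=\mathbf 1_T$. For $j=1,\dots,J$:
   - Let $\hat S_j$ be the union of $S_{j-1}$ and the $s$ vertices of $V\setminus T$ with the largest *scores* $|L^\top Lu_{j-1}|$.
   - Let $S_j$ consist of the $s$ vertices of $\hat S_j$ where $|u[\hat S_j]|$ is largest.
   - Set $u_j=u[S_j]$.
4. Return $C_1^\#=\{i:u_J(i)>R\}$.

**Remark 1.** Step 3 is Subspace Pursuit, with its initialization counted as round one. The version printed in [Lai and Mckenzie, 2020] instead takes $u_j$ to be the truncation of $u[\hat S_j]$ to $T\cup S_j$. Our results hold for both versions and for every way of breaking ties.

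The danger is that $\hat S_j$ can have $2s$ elements, and $2s>n_1$ when $\gamma<1/2$. So $\hat S_j$ may contain another cluster entirely, which makes the least squares problem nearly singular. This requires at least $\zeta n_1$ vertices of $C_1$ to be missing from $T\cup\hat S_j$, and the spread decides whether that can happen.

### 3.2 Theoretical Analysis

Throughout this subsection, $G$ is $\sigma$-clustered and $T\subset C_1$. For $W\subset C_1\setminus T$, define $v[W]$ in the same way as $u[W]$, with $L^{in}$ in place of $L$. Write $E(v)=\|L^{in}v\|^2$. By (1), every $v=v[W]$ satisfies
$$\sigma^2\tau\|v-\mathbf 1_{C_1}\|^2\le E(v)\le\sigma^{-2}.\tag{2}$$
Put
$$v_j=v[\hat S_j\cap C_1],\qquad E_j=E(v_j),\qquad Z_j=C_1\setminus(T\cup\hat S_j).$$
Fix $\beta\in(0,\gamma]$, and call $S\subset V\setminus T$ *safe* if $|S\setminus C_1|\le(1-\beta)n_1$. In the next two lemmas $\eta$ is small enough, and constants depend only on $\sigma$ and $\beta$. By (1), $\|w\|=O(\|Lw\|)$ for all $w$ supported on a safe set.

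**Lemma 2.** *If $S$ is safe, then $\|u[S]-v[S\cap C_1]\|=O(\eta)$.*

*Proof.* Call the two vectors $u$ and $v$. Their difference $w$ is supported on $S$, so the normal equations give $\langle Lu,Lw\rangle=\langle L^{in}v,L^{in}w\rangle=0$. Thus $\|Lw\|^2=|\langle Lv,Lw\rangle|=O(\eta)\|w\|$. ∎

**Lemma 3.** *Suppose $\hat S_j$ is safe. Then:*

*(a) $\|u_j-v_j\|=O(\eta)$.*

*(b) The restrictions of $v_j$ and $Qv_j$ to $Z_{j+1}$ have norm $O(\eta)$.*

*(c) $\sqrt{E_{j+1}}\le\sqrt{1-\sigma^4\tau}\,\sqrt{E_j}+O(\eta)$.*

*Proof.* Since $|C_1\setminus T|\le s$, both $v_j$ and $Qv_j$ are $s$-sparse on $V\setminus T$. If a vector is within $O(\eta)$ of an $s$-sparse vector, then keeping only its $s$ largest entries changes it by $O(\eta)$.

Together with Lemma 2, this proves (a) for the truncated version. Every $u$ admissible for $\hat S_j$ satisfies
$$\|Lu\|^2=\|Lu[\hat S_j]\|^2+\|L(u-u[\hat S_j])\|^2.$$
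So replacing the truncation by $u[S_j]$ does not increase the last term, and (a) holds for both versions.

By (a), $v_j$ has norm $O(\eta)$ outside $T\cup S_j$, and $L^\top Lu_j=Qv_j+O(\eta)$. The first observation now gives (b).

Let $g$ be the restriction of $Qv_j$ to $C_1\setminus T$. Then $E_j=\langle v_j-\mathbf 1_{C_1},g\rangle$, so (2) gives $\|g\|^2\ge\sigma^2\tau E_j$. Hence
$$E(v_j-\sigma^2g)\le E_j-\sigma^2\|g\|^2\le(1-\sigma^4\tau)E_j.$$
By (b), setting $v_j-\sigma^2g$ to zero on $Z_{j+1}$ changes it by $O(\eta)$. The result is a competitor for $v_{j+1}$, which proves (c). ∎

The value of the threshold comes from the following inequality.

**Lemma 4.** *Let $h_{-1},h_0,h_1,h_2$ be pairwise orthogonal, with squared norms $1/\tau,1/b_0,1/b_1,1/b_2$, where $\tau+b_0+b_1+b_2\le1$. Put $y_i=h_{i-1}-h_i$. Then*
$$\chi:=\cos^2(y_0,y_1)+\cos^2(y_1,y_2)\ge\frac{2q(\tau,b_2)}{1+q(\tau,b_2)}.$$
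*Whenever $\tau+b_2<1$, equality holds for some $b_0,b_1>0$ with $\tau+b_0+b_1+b_2=1$.*

*Proof.* Scaling the four numbers up preserves $\chi$ and increases $q$, so let their sum be one. With $\omega=b_0+b_1$, direct computation gives
$$\frac1{\omega(1-\chi)}=\frac{(\tau+b_0)(b_1+b_2)}{b_0b_1}=1+\frac1\omega\Big(\frac{\tau(1-\tau)}{b_0}+\frac{b_2(1-b_2)}{b_1}\Big).$$
Write $\tau=\sin^2\phi$ and $b_2=\sin^2\psi$ with acute angles. Then
$$\omega=\cos(\phi+\psi)\cos(\phi-\psi),\qquad\sqrt{\tau(1-\tau)}+\sqrt{b_2(1-b_2)}=\sin(\phi+\psi)\cos(\phi-\psi).$$
By Cauchy–Schwarz, the minimum of $1/(\omega(1-\chi))$ over $b_0+b_1=\omega$ is $1+\tan^2(\phi+\psi)$. So the maximum of $1-\chi$ is $\cos(\phi+\psi)/\cos(\phi-\psi)=(1-q)/(1+q)$, where $q=\tan\phi\tan\psi=q(\tau,b_2)$. ∎

Now fix $\Delta\in(0,1)$ such that
$$\Delta<q(\tau,\zeta),\qquad\text{or}\qquad\gamma\le0.4\ \text{ and }\ \Delta<\Delta^*.\tag{H}$$
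Choose $\zeta_1\in(0,\zeta)$ so that the relevant strict inequality still holds with $\zeta_1$ in place of $\zeta$, and take $\beta=\zeta-\zeta_1$.

**Lemma 5.** *If $\Delta(G)\le\Delta$ and $\eta$ is small enough in terms of $\gamma,\epsilon,\sigma,\Delta$, then every $\hat S_j$ is safe.*

*Proof.* The sets $\hat S_0$ and $\hat S_1$ have at most $s$ elements, so they are safe. If $|Z_{j+1}|\le\zeta_1n_1$, then $\hat S_{j+1}$ is safe, because
$$|\hat S_{j+1}\setminus C_1|\le2s-(1-\tau-\zeta_1)n_1=(1-\beta)n_1.$$
Suppose the lemma fails along a sequence with $\eta\to0$. Let $j\ge1$ be the first index with $z:=|Z_{j+1}|/n_1>\zeta_1$. Lemma 3 then applies at the indices $0,\dots,j$.

**Step 1: passing to a limit.** By Lemma 3(b) and (2), $E_j$ is bounded away from zero. Iterating Lemma 3(c) shows that $j$ is bounded and that $E_0,\dots,E_j$ are all bounded away from zero. Define
$$h_{-1}=\frac{\mathbf 1_T}\tau,\qquad h_i=-\frac{(Qv_i)|_{Z_i}}{E_i}\quad(0\le i\le j),\qquad h_{j+1}=\frac{\mathbf 1_{Z_{j+1}}}z,$$
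and put $x_i=\|h_i\|^2$ and $y_i=h_{i-1}-h_i$.

Let $\tilde Q$ be the compression of $Q$ to the vectors on $C_1$ that are constant on $T$. The normal equations say that $Qv_i$ vanishes on $\hat S_i$, so $\langle Qv_i,\mathbf 1_T\rangle=E_i$. Therefore $\langle h_i,\mathbf 1_{C_1}\rangle=1$ and
$$\tilde Qv_i=E_i(h_{-1}-h_i)=E_i(y_0+\dots+y_i).\tag{3}$$
On the mean-zero vectors of this space, put $[a,b]=\sigma_-^2\langle a,\tilde Q^{-1}b\rangle$ and $[a]=[a,a]$. With $K=(1+\Delta)/(1-\Delta)$, we have
$$[a]\le\|a\|^2\le K[a].\tag{4}$$
Pass to a subsequence on which $j$ is fixed and all these inner products converge. From now on they denote their limits. We have three facts.

- **(F1)** The vector $h_{-1}$ is orthogonal to all other $h_i$. Also $h_i\perp h_{i+1}$ and $h_0\perp h_2$.
- **(F2)** $\big\|\sum_{i\ge0}c_ih_i\big\|^2\ge\big(\sum_{i\ge0}c_i\big)^2/(1-\tau)$ for all real $c_i$.
- **(F3)** $[y_0,y_i]=0$ and $[y_0+\dots+y_{i-1},y_i]=0$ for $1\le i\le j+1$.

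Fact (F1) follows from Lemma 3(b) and $Z_2\subset Z_1$; the inclusion holds because $S_1=\hat S_1$. Fact (F2) is Cauchy–Schwarz on $C_1\setminus T$. Fact (F3) follows from (3), since $v_0=\mathbf 1_T$, while $v_{i-1}$ is zero on $Z_{i-1}$ and $O(\eta)$ on $Z_i$.

If $[a,b]=0$, then (4) gives $\|a\mp b\|^2\le K\|a\pm b\|^2$. Taking unit vectors, we obtain Wielandt's inequality:
$$[a,b]=0\quad\Longrightarrow\quad|\cos(a,b)|\le\Delta.\tag{5}$$

**Step 2: the first alternative in (H).** Put $Y=y_0+\dots+y_j$ and $b=1/x_j$. Bessel's inequality gives $\tau+b+z\le1$. By (F3) and (5),
$$\Delta^2\ge\cos^2(Y,y_{j+1})=\frac{\tau z}{(\tau+b)(z+b)}\ge q(\tau,z)^2,$$
which contradicts $\Delta<q(\tau,\zeta_1)$. We may therefore assume the second alternative.

**Step 3: the case $j=1$.** Put
$$\rho=\frac{\sqrt K-1}{\sqrt K+1},\qquad q_K=\frac{\Delta^2}{2-\Delta^2}=\frac{(K-1)^2}{K^2+6K+1}=\frac{2\rho^2}{1+\rho^4},$$
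and define $\zeta_0$ by $q(\tau,\zeta_0)=q_K$. Our hypothesis gives $\zeta_0<\zeta_1\le z$.

By (F3), the vectors $y_0,y_1,y_2$ are pairwise orthogonal for $[\cdot,\cdot]$. Apply (5) to $y_1$ and its Euclidean projection onto the span of $y_0$ and $y_2$. As $y_0\perp y_2$, this gives $\chi\le\Delta^2$ in the notation of Lemma 4. That lemma applies by Bessel's inequality, and yields
$$x_2\ge1/\zeta_0.\tag{6}$$
If $j=1$, then $x_2=1/z$, a contradiction. So $j\ge2$.

**Step 4: reduction for $j\ge2$.** The algorithm may now have discarded vertices, so $h_{j+1}$ can overlap the earlier $h_i$. In each case below we derive an inequality of the form
$$\frac{\mathsf P}{1-\tau}\le\frac{\mathsf A}\tau+\frac{\mathsf B}{\zeta_0},\qquad\mathsf A\ge0.\tag{7}$$
With $X=(1-\tau)/\tau$ and $q=q_K$, this says that
$$\mathcal D(X):=\mathsf P-\mathsf A-\mathsf B-\mathsf AX+\frac{\mathsf P-\mathsf B/q^2}X\le0.$$
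We will show that $\mathcal D(X)>0$ instead. Note that
$$\mathcal D(1/q)=(1+1/q)(\mathsf Pq-\mathsf A-\mathsf B),$$
that $\mathcal D$ is nonincreasing if $\mathsf B\le\mathsf Pq^2$, and that $X\mathcal D(X)$ is always concave.

The parameters obey three restrictions:

- $X\le1/q_K$, because $\zeta_0\le\tau$.
- $K<18$, because $q_K<q(\tau,\zeta)\le2/3<q_{18}$.
- If $X\le3/5$, then $K<14$. Indeed $\tau\ge5/8$, so $q_K<q(\tau,0.8-\tau)<3/5<q_{14}$.

For $\alpha=\sqrt K/(\sqrt K+1)$, (F3) and (4) give
$$[Y]\le\|Y+\alpha y_{j+1}\|^2-\frac{\alpha^2}K\|y_{j+1}\|^2=\frac1\tau+\frac\rho z.$$
They also give $K[Y]=K\sum_{i\le j}[y_i]\ge\|y_0-y_1+y_2\|^2$. Hence
$$4x_0+4x_1+x_2\le\frac{K-1}\tau+\frac{K\rho}{\zeta_0}.\tag{8}$$

**Case A: $K\le6$.** Apply (F2) to $2h_0+2h_1+h_2/2$, and (6) to the remaining $\frac34x_2$ in (8). We obtain (7) with
$$(\mathsf P,\mathsf A,\mathsf B)=(81/4,\ K-1,\ K\rho-3/4).$$
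Here $\rho<0.4203$, so $\mathsf Pq\ge39.2\rho^2$ and $\mathsf Pq^2\ge76\rho^4$. For $K\le6$ we also have
$$K=1+4\rho+\frac{4(2-\rho)}{(1-\rho)^2}\rho^2\le1+4\rho+18.8\rho^2.$$
Thus $K(1+\rho)\le1+5\rho+30.8\rho^2$, and
$$\mathsf Pq-\mathsf A-\mathsf B\ge0.75-5\rho+8.4\rho^2>0.$$
The inequalities $4\rho^2\le0.14+30\rho^4$ and $19\rho^3\le0.15+46\rho^4$ give $\mathsf B\le76\rho^4\le\mathsf Pq^2$. So $\mathcal D(X)\ge\mathcal D(1/q)>0$.

**Case B: $K\ge6$, and either $K\le8$ or $X\le3/5$.** By (F2) and (8), we may take $(\mathsf P,\mathsf A,\mathsf B)=(25,K-1,K\rho)$. The function
$$\frac{K\rho}{q_K^2}=\frac{(1+\rho)^2(1+\rho^4)^2}{4\rho^3(1-\rho)^2}$$
is log-convex in $\rho$, and is below $22.4$ at $K=6$ and $K=14$. Hence $\mathsf P-\mathsf B/q^2\ge2.6$.

On $[6,8]$, the function $\mathsf Pq-\mathsf A-\mathsf B=25q_K+1-2K^{3/2}/(1+\sqrt K)$ is concave in $K$. It exceeds $1$ at $K=6$ and $0.01$ at $K=8$, so $\mathcal D(X)>0$ in this range. If instead $X\le3/5$, then $K<14$ and $K(1+\rho)<22.1$, so
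$$\mathcal D(X)\ge26-22.1-13\cdot0.6+2.6/0.6>0.$$

**Case C: $K=8+\xi$ with $0\le\xi\le10$, and $X\ge3/5$.** Here we need sharper inequalities than (8).

Suppose first that $j=2$. Put
$$a=3y_0+4y_1+5y_2+4y_3,\qquad a'=\sqrt8\,y_0-\sqrt{12}\,y_1+\sqrt{24}\,y_2,\qquad a''=y_0-2y_1-y_2+4y_3.$$
By (F3), the only possibly nonzero mixed products are $[y_1,y_3]=-[y_2,y_3]$. So $[a']+[a'']=[a]$, and (4) gives $\|a'\|^2+\|a''\|^2\le K\|a\|^2$. Expanding by (F1), we obtain $\Lambda(K)\le(K-1)(9/\tau+16x_3)$, where
$$\begin{aligned}\Lambda(K)={}&(48.5-K)x_0+(70.9-K)x_1+(49-K)x_2\\&+8(K+3)\langle h_0,h_3\rangle+8(K-1)\langle h_1,h_3\rangle.\end{aligned}$$
Comparing coefficients and then using (F2), we find
$$\Lambda(8)+52x_3\ge\big\|\tfrac{55}9h_0+\tfrac{35}9h_1+5.7h_2+7.2h_3\big\|^2+\|1.77h_0+6.9h_1+2.9h_2\|^2\ge\frac{658}{1-\tau},$$
$$\Lambda(18)+256x_3\ge\|5.25h_0+4.25h_1+5.3h_2+16h_3\|^2+\|1.7h_0+5.9h_1+1.7h_2\|^2\ge\frac{1035}{1-\tau}.$$
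Since $\Lambda$ is affine and $x_3=1/z\le1/\zeta_0$, inequality (7) holds with
$$(\mathsf P,\mathsf A,\mathsf B)=(658+37.7\xi,\ 63+9\xi,\ 164+36.4\xi).\tag{9}$$

Suppose next that $j\ge3$. Put
$$a=7y_0+9(Y-y_0)+7y_{j+1},\qquad a'=\sqrt{48}\,y_0-\sqrt{80}\,(y_1-y_2),\qquad a''=7y_{j+1}-Y.$$
By (F3), $[a]=[a']+[a'']+80\sum_{i=3}^j[y_i]$. By (F1), $\sum_{i=3}^j\|y_i\|^2\ge x_2+x_j$. Hence
$$\|a'\|^2+\|a''\|^2+80(x_2+x_j)\le K\|a\|^2.$$
Moreover,
$$\|a\|^2+\|2h_0+2h_j+7h_{j+1}\|^2=49/\tau+8x_0+8x_j+98/z.$$
Combining these with (F2) gives
$$(251.9-8K)x_0+320x_1+160x_2+(144-8K)x_j+\frac{121K}{1-\tau}\le\frac{49(K-1)}\tau+\frac{49(2K-1)}z.$$
By (F1) and (F2), the left side multiplied by $1-\tau$ is at least
$$113K+144+\big(\sqrt{251.9-8K}+\sqrt{320}+\sqrt{160}\big)^2.$$
This is concave in $K$. It exceeds $3005$ at $K=8$ and $3852$ at $K=18$. So (7) holds with
$$(\mathsf P,\mathsf A,\mathsf B)=(3005+84.7\xi,\ 343+49\xi,\ 735+98\xi).\tag{10}$$

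In both (9) and (10) we have $\mathsf B>0$. Replacing $q_K$ by the smaller number $q=(\xi+6)/(\xi+14)$ therefore decreases $\mathcal D$. By concavity, it remains to check $X=1/q$ and $X=3/5$:

| Triple | $(\xi+14)(\mathsf Pq-\mathsf A-\mathsf B)$ | $15(\xi+6)^2\,\mathcal D(3/5)$ |
|---|---|---|
| (9) | $770+21.6\xi-7.7\xi^2$ | $928+1872\xi+1720\xi^2-164\xi^3$ |
| (10) | $2938+377.2\xi-62.3\xi^2$ | $32448+243328\xi+22872\xi^2-1708\xi^3$ |

The quadratics are concave and positive at $\xi=0$ and $\xi=10$. In each cubic, the $\xi^2$ term dominates the $\xi^3$ term on $[0,10]$. Hence $\mathcal D(X)>0$ in every case, which contradicts (7). ∎

**Theorem 1.** *Suppose (H) holds. There are constants $C,\eta_0>0$ and $c\in(0,1)$, depending only on $\gamma,\epsilon,\sigma,\Delta$, with the following property. If $G$ is $\sigma$-clustered, $\Delta(G)\le\Delta$, $\eta\le\eta_0$ and $T\subset C_1$, then*
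$$\frac{|C_1\triangle C_1^\#|}{|C_1|}\le C(c^J+\eta^2).$$
*In particular, if $\eta=o(n_1^{-1/2})$, then $O(\log n_1)$ rounds give $C_1^\#=C_1$ for large $n_1$.*

*Proof.* By Lemma 5, Lemma 3 applies in every round. Parts (a) and (c), together with (2), give $\|u_J-\mathbf 1_{C_1}\|^2=O(c^J+\eta^2)$. Each misclassified vertex contributes at least $0.01/n_1$ to the left side. ∎

**Remark 2.** Dai and Milenkovic stop when the residual increases. By Lemma 3, this happens only when $E_j=O(\eta^2)$. So Theorem 1 also holds with their stopping rule.

## 4 Counterexamples

In this section, fix $\gamma<1/2$ and $\Delta\in(\Delta^*,1)$. We build a cluster in which all pairs of vertices are adjacent, but on which $L^\top L$ behaves like the Laplacian of a path with four nodes. Subspace Pursuit advances by one node per round and spends its remaining selections on the second cluster.

### 4.1 Construction

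**The target cluster.** Split $C_1$ into cells $X_0,X_1,X_2,X_3$ of relative sizes $\tau,b_0,b_1,\zeta$. Put $h_{i-1}=n_1\mathbf 1_{X_i}/|X_i|$ and $y_i=h_{i-1}-h_i$. By Lemma 4, we can choose rational $b_0,b_1$ with $\Delta_0:=\sqrt\chi<\Delta$. Note that
$$|X_1|+|X_2|=(1-2\gamma)n_1=2s-n_1.\tag{11}$$

We regard operators on vectors that are constant on these cells as $4\times4$ matrices acting on the cell values. Let $Q_0$ be the sum of the orthogonal projections onto $y_0$, $y_1$ and $y_2$. It is tridiagonal, with zero row sums and negative entries next to the diagonal. Its nonzero eigenvalues are those of the Gram matrix of the normalized $y_i$, namely $1$ and $1\pm\Delta_0$.

The binomial series gives $\sqrt{Q_0/2}=I-\sum_{r\ge1}a_r(I-Q_0/2)^r$ with all $a_r>0$. The matrix $I-Q_0/2$ is non-negative and irreducible, so every off-diagonal entry of $\sqrt{Q_0}$ is negative.

Put $N=\lambda\sqrt{Q_0}$. At $\lambda=(1+\Delta_0)^{-1/2}$, both $I-N$ and $I-N^2$ dominate the projection onto the constants in the semidefinite order, so their diagonals are positive. Fix a slightly larger $\lambda<1$ for which this remains true. Then $I-N$ is a positive stochastic matrix, and $1$ lies strictly between the extreme nonzero eigenvalues of $N$.

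**The second cluster.** Add a fifth cell $X_4=C_2$ with $n_1$ vertices, and let $p=\mathbf 1_{C_1\setminus X_0}$. There is a self-adjoint $4\times4$ matrix $H$ with
$$H\mathbf 1=p,\qquad NH+HN=\operatorname{diag}(Np).\tag{12}$$
Indeed, take an orthonormal eigenbasis $e_0=\mathbf 1,e_1,e_2,e_3$ of $N$, with eigenvalues $\nu_a$. Set $\langle e_0,He_0\rangle=\langle\mathbf 1,p\rangle$, and for $(a,b)\ne(0,0)$ set
$$\langle e_a,He_b\rangle=\frac{\langle e_a,\operatorname{diag}(Np)e_b\rangle}{\nu_a+\nu_b}.$$
Then (12) follows from $\langle e_a,Np\rangle=\nu_a\langle e_a,p\rangle$.

For cell values $f$ on $C_1$ and $g$ on $C_2$, define
$$\mathsf L_\theta(f,g)=\big(Nf+\theta(Hf-gp),\ \ \theta\langle p,g\mathbf 1-f\rangle\big).\tag{13}$$
This operator is self-adjoint, and $\Pi=I-\mathsf L_\theta$ is a stochastic matrix for small $\theta\ge0$. Let $G_\theta$ join distinct vertices of $X_a$ and $X_b$ with weight $\Pi_{ab}/|X_b|$ if $a\ne b$, and with weight $\Pi_{aa}/(|X_a|-1)$ if $a=b$.

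The graph $G_\theta$ has no loops, all its degrees equal one, and it is connected for small $\theta>0$. Its Laplacian $L$ is symmetric and acts as $\mathsf L_\theta$ on cell-constant vectors. Its other eigenvalues are $1+O(1/n_1)$. Write $L_0$ for the Laplacian of $G_0$. Both $L$ and $L^{in}$ equal $L_0+O(\theta)$ in operator norm. So $G_\theta$ is $\sigma$-clustered for a fixed $\sigma$, and
$$\eta=O(\theta),\qquad\Delta(G_\theta)=\Delta_0+O(\theta)<\Delta$$
for large $n_1$ and small $\theta$.

### 4.2 Theoretical Analysis

Let $n_1\to\infty$ through values that make the cell sizes integers, and let $0<\theta=o(n_1^{-1/2})$.

**Lemma 6.** *For every nonempty $\Gamma\subset C_1$, every fixed $t\ge2$ and large $n_1$, Algorithm 1 chooses $T=X_0$.*

*Proof.* The entries of $A^t$ are of order $1/n_1$ within $C_1$, and are $O(\theta/n_1)$ between the clusters. So $\Omega=C_1\cup F$ with $F\subset C_2$ and $|F|=\epsilon n_1$. Put $r=|L\mathbf 1_\Omega|$. Then $r=\theta(1-\epsilon)p$ on $C_1$ and $r=1-\epsilon+o(1)$ on $F$.

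Step 2 ranks the vertices by $r+Ar$. This is at least $\theta(1-\epsilon)$ on $\Omega\setminus X_0$. It is strictly smaller on $X_0$, whose vertices have neighbors in $X_0$ and none in $C_2$. ∎

From now on $T=X_0$, and $v[W]$ is defined using $L_0$. Lemma 2 remains valid with error $O(\theta)$, by the same proof.

The matrix $L_0^2$ has zero row sums and non-positive off-diagonal entries on $C_1$. Between cells this holds because $N^2=\lambda^2Q_0$. Within $X_a$, the entries equal $((N^2)_{aa}-\ell_a^2)/|X_a|<0$, where $\ell_a\ge1$ is the eigenvalue of $L_0$ on mean-zero vectors supported in $X_a$. The maximum principle therefore gives $0\le v[W]\le1$.

If $|W|\le2s-n_1$, then $v=v[W]$ vanishes on at least $\zeta n_1$ vertices of $C_1$. All weights in $C_1$ are of order $1/n_1$. Hence, for a constant $c_0>0$,
$$-\langle p,L_0v\rangle=\langle\mathbf 1_T,L_0v\rangle=\frac1{n_1}\sum_{i\in T}\sum_{l\ne i}|(L_0)_{il}|\,(1-v_l)\ge c_0.\tag{14}$$

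**Lemma 7.** *Let $m\in\{0,1\}$, and let $F\subset C_2$ with $|F|\le s$. Put $S=F$ if $m=0$, and $S=X_1\cup F$ if $m=1$. The scores of $u[S]$ are $\Theta(1)$ on $X_{m+1}$, are $\Theta(\theta)$ on $C_2\setminus F$, and are $O(\theta^2)$ on the rest of $V\setminus T$.*

*Proof.* By uniqueness and symmetry, $u=u[S]$ is constant on each cell of $C_1$ and on $F$. Let $f$ be its restriction to $C_1$ and $g$ its mean on $C_2$. Lemma 2 with $\beta=\gamma$ gives $f=v+O(\theta)$ and $g=O(\theta)$, where $v=v[S\cap C_1]$. Applying (13) twice and using (12), we get
$$(L^2u)|_{C_1}=\big(N^2+\theta\operatorname{diag}(Np)\big)f+O(\theta^2),\qquad\langle\mathbf 1_{C_2},L^2u\rangle=-\theta\langle p,Nv\rangle+O(\theta^2).$$
The matrix in the first identity is tridiagonal, $f$ vanishes beyond $X_m$, and $v$ equals a fixed positive constant on $X_m$. This gives the scores on the cells beyond $X_m$.

The scores on $S$ are zero by the normal equations. Finally, $L^2u$ is constant on $C_2\setminus F$, and $|C_2\setminus F|\ge\gamma n_1$. So the second identity and (14) give the scores there. ∎

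**Lemma 8.** *Suppose $C_2\subset\hat S\subset V\setminus T$ and $|\hat S|\le2s$. Then $u[\hat S]=f+g\mathbf 1_{C_2}$ with $f$ supported on $C_1$, where $\theta|g|$ is bounded away from zero and $\max_i|f_i|=o(|g|)$.*

*Proof.* The form of $u=u[\hat S]$ follows from symmetry. Let $W=\hat S\cap C_1$ and $v=v[W]$. By the normal equations, the restriction of $L_0^2(f-v)$ to $W$ has norm $O(\theta\|f\|+\theta|g|)$. Since $f-v$ is supported on $W$, (1) gives $\|f-v\|=O(\theta+\theta|g|)$.

By (13), $L\mathbf 1_{C_2}=\theta d$ with $d=\langle p,\mathbf 1\rangle\mathbf 1_{C_2}-p$. The normal equation for $g$ is therefore
$$0=\langle d,Lu\rangle=-\langle p,L_0v\rangle+O(\theta+\theta|g|).$$
By (14), $\theta|g|$ is bounded away from zero. Hence $\|f\|=O(\theta|g|)$, and $\max_i|f_i|\le\sqrt{n_1}\,\|f\|=o(|g|)$. ∎

**Theorem 2.** *Let $\gamma<1/2$, $\Delta^*<\Delta<1$ and $t\ge2$ be fixed, and let $0<\theta=o(n_1^{-1/2})$. For large $n_1$, the weighted graph $G_\theta$ is $\sigma$-clustered for a fixed $\sigma$, with $\Delta(G_\theta)<\Delta$ and $\eta=O(\theta)$. For every nonempty $\Gamma\subset C_1$ and every cutoff $R$, Algorithm 1 chooses $T\subset C_1$, and yet*
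$$C_1^\#\cap C_1=T\qquad\text{for all }J\ge2.$$
*Under any stopping rule, $|C_1\triangle C_1^\#|\ge\zeta n_1$.*

*Proof.* The claims about the graph and about $T$ were proved above. By Lemma 7 with $S=\emptyset$, we have $S_1=\hat S_1=X_1\cup F$ with $F\subset C_2$ and $|F|=s-|X_1|$. In both versions $u_1=u[S_1]$.

In round two, the highest scores lie on $X_2\cup(C_2\setminus F)$. By (11), this set has exactly $s$ elements. Thus $\hat S_2=X_1\cup X_2\cup C_2$.

Suppose now that $C_2\subset\hat S_j$. Lemma 8 gives $S_j\subset C_2$, and we claim that $C_2\subset\hat S_{j+1}$ as well.

If $u_j=u[S_j]$, then by Lemma 7 the highest scores lie on $X_1\cup(C_2\setminus S_j)$. This set has fewer than $s$ elements, so all of it is selected.

In the truncated version, $u_j=\mathbf 1_T+g\mathbf 1_{S_j}$ with $g$ as in Lemma 8. Then $\|L^2u_j-gL_0^2\mathbf 1_{S_j}\|=O(\theta|g|)$. Up to entrywise errors $o(|g|)$, the scores are therefore $(1-\gamma)|g|$ on $C_2\setminus S_j$, $\gamma|g|$ on $S_j$, and zero on $C_1$. As $\gamma<1/2$, all of $C_2\setminus S_j$ is selected again.

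These estimates are uniform in $j$. So $S_j\subset C_2$ for all $j\ge2$, and every iterate vanishes on $X_3$. ∎

**Remark 3.** The failure is caused by the solver. An exact minimizer of $\|Lu\|$ under the sparsity constraint has safe support with $\beta=\gamma$ and satisfies $\|Lu\|\le\eta$. By Lemma 2 and (2), it is within $O(\eta)$ of $\mathbf 1_{C_1}$, so it recovers $C_1$ exactly on these graphs.

## 5 Conclusions

In this work, we studied CS-LCE on $\sigma$-clustered graphs with known $n_1$, with $T\subset C_1$ and with $\|L-L^{in}\|_2=o(1)$. For $\gamma\le0.4$, the worst-case threshold for the spread is exactly $\Delta^*$. For example, at $\gamma=0.4$ the critical condition number tends to $2+\sqrt5$ as $\epsilon\to0$. At $\gamma=1/2$ we have $q(\tau,\zeta)=1$, so Theorem 1 covers every fixed condition number. By Theorem 2, no smaller $\gamma$ has this property.

For $0.4<\gamma<0.5$, we only know that the threshold lies between $q(\tau,\zeta)$ and $\Delta^*$. We also leave open the boundary case $\Delta=\Delta^*$. Our counterexamples use carefully chosen weights, so they do not contradict the good experimental results reported for the method.
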